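# A SHORT PROOF OF WEAK CONVERGENCE FOR A PICARD TYPE ITERATIVE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ertürk, Gürsoy, Ansari and Karakaya proved that the Picard-S iteration converges weakly for a nonexpansive self-mapping $T$ of a closed convex subset of a Hilbert space, provided that $T$ has a fixed point and the parameters $a_n,b_n$ stay away from $0$ and $1$. We give a short self-contained proof, in which one elementary inequality for $I-T$ yields both the descent estimate and the fact that weak cluster points are fixed. As a supplement, we show that parameters in $[0,1]$ guarantee weak convergence for all such mappings exactly when $\sum a_nb_n(1-a_nb_n)=\infty$. The short proof also applies to solvable convex minimization problems with a globally Lipschitz gradient and to solvable split feasibility problems, with stepsizes varying in a suitable compact interval.

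*2020 Mathematics Subject Classification.* 47J25, 47H09, 90C25.

*Key words and phrases.* Nonexpansive mappings, Picard-S iteration, weak convergence, gradient projection method, split feasibility problems.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, and let $f:H\to\mathbb R$ be convex and Fréchet differentiable. For every $\lambda>0$, the solutions of the problem

$$\min_{x\in C}f(x) \tag{1.1}$$

are the fixed points of $P_C(I-\lambda\nabla f)$, where $P_C$ is the metric projection onto $C$. When $\nabla f$ is $L$-Lipschitzian and $\lambda\le 2/L$, this mapping is nonexpansive. Fixed point methods for nonexpansive mappings therefore give algorithms for (1.1); see [11, 17].

For a mapping $T:C\to C$ and parameters $a_n,b_n\in[0,1]$, Gürsoy and Karakaya [10] introduced the Picard-S iteration

$$
\begin{aligned}
x_0&\in C,\\
z_n&=(1-b_n)x_n+b_nTx_n,\\
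y_n&=(1-a_n)Tx_n+a_nTz_n,\\
x_{n+1}&=Ty_n,
\end{aligned}\tag{1.2}
$$

and analysed it for contractions. Ertürk, Gürsoy, Ansari and Karakaya [8, Theorem 3.1] obtained weak convergence of (1.2) for nonexpansive $T$ with a fixed point, under the conditions

$$0<\liminf a_n\le\limsup a_n<1,\qquad 0<\liminf b_n\le\limsup b_n<1. \tag{1.3}$$

Their proof estimates the distance to a fixed point twice, once with norms and once with squared norms. It also quotes four results: the identity for the squared norm of a convex combination, the demiclosedness principle, the closedness and convexity of the fixed point set, and Opial's lemma. The textbook treatment of the Krasnosel'skiĭ–Mann iteration [3, Theorem 5.15], formalized in [1], also passes through the demiclosedness principle and an Opial type lemma. Recent results on related schemes [12, 16] rely on Opial's condition.

Our aim is to prove the theorem of [8] directly. We rewrite nonexpansiveness as one inequality for $I-T$ and use it twice. Applied at a fixed point, it gives the only estimate on the iterates that we need. Applied at a weak cluster point, it shows in one line that this point is fixed. None of the four results above is quoted.

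The gain is one of economy, and the ingredients are classical. The overall plan and the comparison of two cluster points come from Opial [14]. The inequality for $I-T$, now called cocoercivity, goes back to Browder and Petryshyn [5]. Măruşter [13] used a condition of this type for the Mann iteration, with demiclosedness as a separate hypothesis. Passing to weak limits in a monotonicity inequality for $I-T$ is an idea found in Browder [4].

The paper is arranged as follows. Section 2 fixes notation and proves the inequality. Section 3 contains the short proof, followed by the exact condition on the parameters. Sections 4 and 5 apply the short proof to convex minimization and split feasibility problems.

## 2. Preliminaries

All Hilbert spaces are real; a complex space is covered by taking the real part of its inner product. We write:

- $x_n\rightharpoonup x$ for weak convergence;
- $\omega_w(x_n)$ for the set of weak limits of subsequences of $\{x_n\}$;
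- $F_T$ for the set of fixed points of $T$.

A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Tu\|\le\|x-u\|$ for all $x,u\in C$.

We use two basic facts about Hilbert spaces [3, Lemma 2.45 and Theorem 3.34]: closed convex sets are weakly sequentially closed, and bounded sequences have weakly convergent subsequences. By the second fact, a bounded sequence with at most one weak cluster point converges weakly.

**Lemma 2.1.** *If $T:C\to C$ is nonexpansive and $R=I-T$, then*

$$\|Rx-Ru\|^2\le 2\langle Rx-Ru,\,x-u\rangle\quad\text{for all }x,u\in C. \tag{2.1}$$

*Proof.* Expand the left side of $\|(x-u)-(Rx-Ru)\|^2\le\|x-u\|^2$. $\square$

## 3. Weak convergence of the Picard type algorithm

The following statement contains [8, Theorem 3.1], since (1.3) implies (3.1).

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, and let $T:C\to C$ be nonexpansive with $F_T\ne\emptyset$. Suppose that $a_n,b_n\in[0,1]$ satisfy*

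$$\liminf_{n\to\infty}a_nb_n(1-b_n)>0. \tag{3.1}$$

*Then the sequence $\{x_n\}$ defined by (1.2) converges weakly to a point of $F_T$.*

*Proof.* Put $R=I-T$, so that $z_n=x_n-b_nRx_n$, and let $p\in F_T$. Nonexpansiveness, convexity of $\|\cdot\|^2$, and (2.1) with $u=p$ give

$$
\begin{aligned}
\|x_{n+1}-p\|^2\le\|y_n-p\|^2
&\le(1-a_n)\|x_n-p\|^2+a_n\|x_n-p-b_nRx_n\|^2\\
&=\|x_n-p\|^2-a_nb_n\big(2\langle Rx_n,x_n-p\rangle-b_n\|Rx_n\|^2\big)\\
&\le\|x_n-p\|^2-a_nb_n(1-b_n)\|Rx_n\|^2.
\end{aligned}\tag{3.2}
$$

Hence $\|x_n-p\|$ converges for every $p\in F_T$, the sequence $\{x_n\}$ is bounded, and $Rx_n\to0$ by (3.1).

If $x_{n_j}\rightharpoonup u$, then $u\in C$. Putting $x=x_{n_j}$ in (2.1) and letting $j\to\infty$ gives $\|Ru\|^2\le0$. Thus $\omega_w(x_n)\subset F_T$.

Consequently, for $u,v\in\omega_w(x_n)$, the sequence

$$\|x_n-v\|^2-\|x_n-u\|^2=\langle 2x_n-u-v,\,u-v\rangle$$

converges. Its limit is $\|u-v\|^2$ along a subsequence tending weakly to $u$, and $-\|u-v\|^2$ along one tending weakly to $v$. So $u=v$, and $x_n\rightharpoonup u\in F_T$. $\square$

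**Remark 3.2.** The hypothesis $F_T\neq\emptyset$ is not written in the statement of [8, Theorem 3.1], but the proof there begins by choosing a fixed point. It cannot be omitted, as $Tx=x+1$ on $C=H=\mathbb R$ shows.

This completes the proof of the theorem of [8]. We now record, as a supplement, how far (3.1) can be weakened. The answer is Groetsch's condition [9] for the Krasnosel'skiĭ–Mann iteration, applied to the products $a_nb_n$. As for that iteration, the proof uses monotonicity of the residual $\|x_n-Tx_n\|$; for the related S-iteration, compare Sahu [15].

**Theorem 3.3.** *Let $a_n,b_n\in[0,1]$ and $t_n=a_nb_n$.*

(i) *If $\sum t_n(1-t_n)=\infty$, then the conclusion of Theorem 3.1 holds without (3.1).*

(ii) *If $\sum t_n(1-t_n)<\infty$, then for the rotation $T$ of $\mathbb R^2$ through $\pi/2$ and any $x_0\ne0$, the sequence (1.2) does not converge to a fixed point of $T$.*

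*Proof.* (i) Let $p\in F_T$ and $r_n=\|Rx_n\|$. Fix $n$ and drop this index. Since $\|Tx-Tz\|\le\|x-z\|=br$, we can write $\|Tx-Tz\|=b\sigma$ with $0\le\sigma\le r$. Then $\|y-Tx\|=t\sigma$ and $\|z-Tx\|=(1-b)r$. Therefore

$$
\begin{aligned}
r_{n+1}\le\|y-Ty\|&\le(1-a)\|x-y\|+a\|z-y\|\\
&\le(1-a)(r+t\sigma)+a\big((1-b)r+t\sigma\big)=(1-t)r+t\sigma .
\end{aligned}
$$

Thus $\{r_n\}$ is nonincreasing, and

$$r_{n+1}^2\le(1-t)r^2+t\sigma^2\le r^2-t(1-t)(r^2-\sigma^2). \tag{3.3}$$

Expanding the squares gives

$$\|y-p\|^2=(1-a)\|Tx-p\|^2+a\|Tz-p\|^2-a(1-a)b^2\sigma^2 .$$

Keeping the last term, which equals $-t(b-t)\sigma^2$, improves (3.2) to

$$\|x_{n+1}-p\|^2\le\|x-p\|^2-t(1-b)r^2-t(b-t)\sigma^2\le\|x-p\|^2-t(1-t)\sigma^2. \tag{3.4}$$

When (3.3) and (3.4) are added, $\sigma$ cancels. Summing over the indices $0,\dots,n$, we obtain

$$r_n^2\sum_{k=0}^nt_k(1-t_k)\le\sum_{k=0}^nt_k(1-t_k)r_k^2\le\|x_0-p\|^2+r_0^2 .$$

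Hence $Rx_n\to0$. By (3.4), $\|x_n-p\|$ converges for every $p\in F_T$. The last two paragraphs of the proof of Theorem 3.1 now apply unchanged.

(ii) Identify $\mathbb R^2$ with $\mathbb C$, so that $Tx=ix$ and $F_T=\{0\}$. Then $x_{n+1}=-(1-t_n+it_n)x_n$, and so

$$|x_{n+1}|^2=|x_0|^2\prod_{k=0}^n\big(1-2t_k(1-t_k)\big).$$

Each factor is at least $1/2$ and $\sum t_k(1-t_k)<\infty$, so the product has a positive limit. $\square$

## 4. Application to convex minimization problems

In this section $f:H\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f$ is $L$-Lipschitzian on all of $H$, with $L>0$. Let $S$ be the solution set of (1.1), and put $T_\lambda=P_C(I-\lambda\nabla f)$. The Baillon–Haddad theorem [2] states that

$$\|\nabla f(x)-\nabla f(u)\|^2\le L\langle\nabla f(x)-\nabla f(u),x-u\rangle\quad\text{for all }x,u\in H.$$

It follows that $T_\lambda$ is nonexpansive for $0<\lambda\le2/L$, and its fixed point set is $S$. The algorithm proposed in [8] starts from $x_0\in C$ and sets

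$$
\begin{aligned}
z_n&=(1-b_n)x_n+b_nT_{\lambda_n}x_n,\\
y_n&=(1-a_n)T_{\lambda_n}x_n+a_nT_{\lambda_n}z_n,\\
x_{n+1}&=T_{\lambda_n}y_n .
\end{aligned}\tag{4.1}
$$

The mapping now depends on $n$, so the statement of Theorem 3.1 does not apply directly. Its proof, however, needs only a small change.

**Corollary 4.1.** *Let $f$ be as above and $S\neq\emptyset$. Suppose that $a_n,b_n\in[0,1]$ satisfy (3.1) and that, for some $\varepsilon>0$, we have $\lambda_n\in[\varepsilon,2/L]$ for all large $n$. Then the sequence (4.1) converges weakly to a point of $S$.*

*Proof.* Discard finitely many terms, so that $\lambda_n\in[\varepsilon,2/L]$ for all $n$, and put $R_\lambda=I-T_\lambda$. Estimate (3.2) holds for every $p\in S$, with $R_{\lambda_n}$ in place of $R$. Hence $\|x_n-p\|$ converges and $R_{\lambda_n}x_n\to0$.

Let $x_{n_j}\rightharpoonup u$. Then $u\in C$, and we may assume that $\lambda_{n_j}\to\lambda\in[\varepsilon,2/L]$. We have

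$$\|R_{\lambda_{n_j}}u-R_\lambda u\|\le|\lambda_{n_j}-\lambda|\,\|\nabla f(u)\|\to0.$$

Inequality (2.1) for $R_{\lambda_{n_j}}$ at $x=x_{n_j}$ therefore gives $\|R_\lambda u\|^2\le0$ in the limit, that is, $u\in S$. The last paragraph of the proof of Theorem 3.1 completes the argument. $\square$

## 5. Application to split feasibility problems

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem [7] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{5.1}$$

Following [8], we run (4.1) with the operators of Byrne's CQ algorithm [6]:

$$T_\lambda=P_C\big(I-\lambda A^*(I-P_Q)A\big). \tag{5.2}$$

**Corollary 5.1.** *Suppose that (5.1) has a solution, that $a_n,b_n\in[0,1]$ satisfy (3.1), and that, for some $\varepsilon>0$, we have $\lambda_n\in[\varepsilon,2/\|A\|^2]$ for all large $n$. Then the sequence defined by (4.1) and (5.2) converges weakly to a solution of (5.1).*

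*Proof.* The function $f(x)=\frac12\|Ax-P_QAx\|^2$ is convex on $H_1$, and its gradient $A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitzian; see [6]. Since (5.1) is solvable, its solutions are exactly the minimizers of $f$ over $C$. Apply Corollary 4.1. $\square$

## Conclusions

For a nonexpansive mapping with a fixed point in a Hilbert space, weak convergence of the Picard-S iteration under (1.3) follows from one estimate and two passages to the limit. The same argument handles the variable stepsizes of Sections 4 and 5. A further estimate on the residual shows that $\sum a_nb_n(1-a_nb_n)=\infty$ is the exact condition for convergence over this whole class of mappings.
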